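# Capacity inequalities, multistars and random instances of the capacitated vehicle routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Eglese and Lysgaard found that multistar inequalities improve the capacity bound for some instances of the Capacitated Vehicle Routing Problem (CVRP) and not for others. We ask what these inequalities contribute on a *typical* instance. There are $n$ customers, independent and uniform in a convex planar region with the depot in its interior, and an unlimited fleet of vehicles of capacity $Q$.

For unit demands and $2\le Q\le\sqrt n$, the optimum exceeds the elementary radial bound by $\Theta(\sqrt n)$ in expectation. We show that the capacity inequalities recover only $\Theta(Q)$ of this amount. Adding the large multistar inequalities gives $\Theta(Q+\sqrt n/Q^{3/4})$, and the order is unchanged when *every* valid homogeneous multistar and partial multistar inequality is added. For fixed $Q$ and large $n$, multistars therefore close a constant fraction of the gap, while capacity inequalities close a vanishing fraction. We also separate the capacity and multistar bounds for general demands between a fixed positive fraction of $Q$ and $Q/3$.

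**Key words.** vehicle routing – valid inequalities – probabilistic analysis

## 1. Introduction

An instance of the *Capacitated Vehicle Routing Problem* (CVRP) consists of a depot $0$, customers $1,\dots,n$ with positive integer demands $q_i\le Q$, and symmetric travel costs $c_{ij}$. One seeks a cheapest collection of routes through the depot that visits each customer once, with total demand at most $Q$ on each route. The number of routes is unrestricted. We write CVRPUD for the *unit demand* case, in which all $q_i=1$.

Let $E$ be the edge set of the complete graph on $\{0,\dots,n\}$, and $E_c$ the set of edges joining two customers. For a customer set $N$, let $\bar N$ be the set of remaining customers, $q(N)$ the demand of $N$, $E(N)$ the set of edges inside $N$ and $\delta(N)$ the set of edges leaving $N$. The edges between disjoint sets $C$ and $S$ form the set $E(C:S)$, and $x(F)$ stands for $\sum_{e\in F}x_e$. The *two-index* formulation minimizes $cx$ over the integer vectors satisfying

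$$x(\delta(\{i\}))=2\qquad(i=1,\dots,n),\tag{1}$$

$$x(\delta(N))\ge 2\lceil q(N)/Q\rceil\qquad(\emptyset\ne N\subseteq\{1,\dots,n\}),\tag{2}$$

$$0\le x_e\le1\quad(e\in E_c),\qquad 0\le x_e\le 2\quad(e\in E\setminus E_c).\tag{3}$$

Constraints (2) are the (rounded) *capacity inequalities*. We denote the integer optimum by $z_{\rm OPT}$ and the value of the linear program (1)–(3) by $z_{\rm CAP}$.

Our subject is the improvement obtained from the inequalities studied in [2, 13]. A *homogeneous* inequality is a valid inequality

$$\lambda\,x(E(N))+x(E(C:S))\le\mu\qquad(C\subseteq N,\ S\subseteq\bar N),\tag{4}$$

with *nucleus* $N$, *connectors* $C$ and *satellites* $S$. It is a *multistar* inequality if $C=N$, and a *partial multistar* inequality otherwise. The *generalized large multistar* (GLM) inequalities are

$$x(\delta(N))\ge\frac2Q\Big(q(N)+\sum_{j\in\bar N}q_j\,x(E(N:\{j\}))\Big)\qquad(N\neq\emptyset).\tag{5}$$

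For the CVRPUD they can be put in the form (4), and are called *large multistar* inequalities. Let $z_{\rm GLM}$ be the bound obtained by adding (5) to (1)–(3), and $z_{\rm HPM}$ the bound obtained by adding all valid inequalities (4). For comparison, let $z_{\rm SP}$ be the *set partitioning* bound: the least cost of a non-negative combination of feasible routes that covers each customer exactly once.

We study these bounds on random instances. Fix a compact convex region $\mathcal R$ in the plane, with the depot at the origin and in the interior of $\mathcal R$. The customer locations $P_1,\dots,P_n$ are independent and uniform in $\mathcal R$, costs are Euclidean, and $d_i=c_{0i}$. All of the above values are at least the *radial bound*

$$z_{\rm RAD}=\frac2Q\sum_{i=1}^nq_id_i .$$

For the CVRPUD with $Q=o(\sqrt n)$, the radial bound is already asymptotically optimal [10], so ratios cannot tell the relaxations apart. We therefore measure a bound $z$ by its *excess* $\mathbb E(z-z_{\rm RAD})$.

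Our main result is Table 1. Here and below, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\mathcal R$ and the position of the depot.

**Table 1.** Excess over the radial bound for the CVRPUD, $2\le Q\le\sqrt n$

| Bound | Excess |
|---|---|
| Capacity inequalities | $\Theta(Q)$ |
| Capacity and large multistar inequalities | $\Theta(Q+\sqrt n/Q^{3/4})$ |
| Capacity and all homogeneous inequalities | $\Theta(Q+\sqrt n/Q^{3/4})$ |
| Set partitioning bound, and the optimum | $\Theta(\sqrt n)$ |

In particular, for fixed $Q$, all of the capacity inequalities together improve on the radial bound by only a constant, however many customers there are.

The paper is organized as follows. Section 2 reviews related work. Section 3 proves the lower bounds in Table 1. Section 4 gives an eigenvalue condition under which a fractional point satisfies all homogeneous inequalities at once. Section 5 constructs cheap fractional points and proves the main theorems, including one for general demands. Section 6 lists some open questions.

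## 2. Previous work

### 2.1. Multistar inequalities

Araque, Hall & Magnanti [2] introduced three families of multistar inequalities and four families of partial multistar inequalities for the CVRPUD. Gouveia [9] obtained the GLM inequalities by projecting a single-commodity flow formulation; see [13] for other derivations.

Letchford, Eglese & Lysgaard [13] observed that, for given $N$, $C$ and $S$, the inequalities (4) describe a planar projection of the CVRP polytope. Their *polygon procedure* computes an outer approximation of this projection. We work with the exact projection, so our upper bound on $z_{\rm HPM}$ covers everything that the procedure can generate. They also defined the *knapsack large multistar* inequalities. With unit demands these are implied by capacity and large multistar inequalities [13, Section 4], so they are covered too. Letchford & Salazar-González [14] established dominance relations among such inequalities and the flow and set partitioning formulations.

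Dominance relations do not say how large the improvements are. The experiments in [13] suggest that the capacity matters. On the four instances with 75 customers and $Q=100,140,180,220$, the multistar routines raise the capacity bound by about $18.6$, $7.2$, $3.1$ and $1.9$, respectively.

### 2.2. Probabilistic analysis

Haimovich & Rinnooy Kan [10] introduced the radial bound and the tour partitioning heuristic. In the form given by Altinkemer & Gavish [1], the analysis shows that, for unit demands, $z_{\rm OPT}-z_{\rm RAD}$ is at most the length of a shortest tour through all vertices. In a bounded planar region that length is $O(\sqrt n)$ [6]. Hence every CVRPUD instance in $\mathcal R$ satisfies

$$z_{\rm OPT}\le z_{\rm RAD}+O(\sqrt n).\tag{6}$$

For a disc and fixed $Q$, Rhee [18] showed that $(z_{\rm OPT}-z_{\rm RAD})/\sqrt n$ tends to a constant in probability. Bompadre, Dror & Orlin [4], Mathieu & Zhou [15] and Nie & Zhou [16] gave lower bounds on $z_{\rm OPT}$ that combine a radial term with a local one. The last row of Table 1 is close to these results, and is included for comparison.

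Less is known about relaxations. Bramel & Simchi-Levi [5] proved that the set covering relaxation has vanishing relative gap in a random model, which is a first-order statement. For the travelling salesman problem, the subtour bound on random instances was analysed in [7, 8], and comb inequalities of bounded size in [17]. We know of no earlier determination of the second-order term for the capacity bound or for any multistar bound.

## 3. Lower bounds

Choose $0<r_0\le r_1$ so that $\mathcal R$ contains the disc of radius $r_0$ about the depot and is contained in the disc of radius $r_1$. We write $|\mathcal R|$ for the area, and $y_+$ for $\max\{y,0\}$. The *gauge* $g(P)=\min\{t\ge0:P\in t\mathcal R\}$ is positively homogeneous and $(1/r_0)$-Lipschitz, and it satisfies $\|P\|/r_1\le g(P)\le\|P\|/r_0$.

We begin with the standard device of integrating over level sets.

**Lemma 1.** *Suppose that $x(\delta(N))\ge 2q(N)/Q+\eta\,x(E(N:\bar N))$ for all customer sets $N$. If $\phi_0=0$ and $\phi_1,\dots,\phi_n\ge0$, then*

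$$\sum_{\{i,j\}\in E}x_{ij}|\phi_i-\phi_j|\ \ge\ \frac2Q\sum_{i=1}^nq_i\phi_i+\eta\sum_{\{i,j\}\in E_c}x_{ij}|\phi_i-\phi_j|.$$

*Proof.* Apply the hypothesis to $N=\{i:\phi_i>\rho\}$ and integrate over $\rho>0$. ∎

Taking $\phi=d$ and $\eta=0$ gives the known inequality $z_{\rm CAP}\ge z_{\rm RAD}$ (cf. [3]). The satellite terms in (5) allow us to take $\eta>0$.

**Lemma 2.** *Let $2\le M\le\sqrt n$, and suppose that $Q/M\le q_i\le Q/2$ for all $i$. Then the excess of $z_{\rm GLM}$ is $\Omega(\sqrt n/M^{3/4})$.*

*Proof.* Let $x\ge0$ satisfy (1) and (5), and put $f_{ij}=c_{ij}-(1-2/M)|d_i-d_j|\ge0$. Lemma 1 with $\phi=d$ and $\eta=2/M$ gives

$$cx-z_{\rm RAD}\ge\sum_{\{i,j\}\in E_c}f_{ij}x_{ij}.$$

Since $z_{\rm RAD}\le\sum_id_i$, we also have $cx-z_{\rm RAD}\ge\sum_id_i(x_{0i}-1)$. Let $\sigma=\varepsilon M^{-3/4}n^{-1/2}$, where the constant $\varepsilon\in(0,1/2]$ satisfies $48\varepsilon^2r_1^2\le|\mathcal R|/4$. Combining the two inequalities with weights $1-\sigma$ and $\sigma$, we obtain

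$$cx-z_{\rm RAD}\ge\sum_{i=1}^n\Big(\frac14\sum_{j\ne0,i}f_{ij}x_{ij}+\sigma d_i(x_{0i}-1)\Big).\tag{7}$$

Call $i$ *good* if $f_{ij}\ge4\sigma d_i$ for every other customer $j$. The $i$th term of (7) is always at least $-\sigma d_i$. By (1), it is at least $\sigma d_i$ when $i$ is good.

Fix $P_i$, put $\nu=4\sigma d_i$, and suppose that $f_{ij}<\nu$. Then $c_{ij}-|d_i-d_j|<\nu$. Since $f_{ij}\ge 2c_{ij}/M$, we also have $c_{ij}<M\nu/2\le d_i$, and so $d_j\le2d_i$. If $\psi$ is the angle between $P_i$ and $P_j$ at the depot, then

$$(d_j\sin\psi)^2\le 8d_id_j\sin^2(\psi/2)=2\big(c_{ij}^2-(d_i-d_j)^2\big)\le 2M\nu^2 .$$

Thus $P_j$ lies in a rectangle centred at $P_i$, with radial side $M\nu$ and transverse side $2\nu\sqrt{2M}$. Its area is at most $3M^{3/2}\nu^2\le48\varepsilon^2r_1^2/n$. Hence, given $P_i$, customer $i$ is good with probability at least $3/4$. The excess is therefore at least $\sigma n\,\mathbb E(d_1)/2$. ∎

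The capacity inequalities also gain something over the radial bound, from the customers near the boundary of $\mathcal R$. The next proof gives up part of the radial term there in return for a local term, much as in [16]. The local term comes from disjoint discs, the control zones of [11].

**Lemma 3.** *For the CVRPUD with $2\le Q\le\sqrt n$, the excess of $z_{\rm CAP}$ is $\Omega(Q)$.*

*Proof.* Define positive constants by

$$\kappa=\frac{r_0^2}{r_1},\qquad \zeta=1-\sqrt{1-r_0^2/r_1^2},\qquad 8\pi\tau_0^2=|\mathcal R|,\qquad\varepsilon=\min\Big\{\frac12,\frac{\zeta\tau_0}{16\kappa}\Big\},$$

and put $\tau=\tau_0/\sqrt n$ and $h=\varepsilon Q/\sqrt n$.

Suppose first that $Q\ge2\tau_0/(\varepsilon r_0)$, so that $\tau\le r_0h/2$. The function

$$\phi(P)=\|P\|-\kappa\,(g(P)-1+h)_+$$

is non-negative and vanishes at the depot. Almost everywhere in the open set $\Lambda=\{g>1-h\}$ we have

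$$\|\nabla\phi\|^2=1-2\kappa\,g(P)/\|P\|+\kappa^2\|\nabla g\|^2\le1-r_0^2/r_1^2 .$$

So $\phi$ is $1$-Lipschitz in the plane, and $(1-\zeta)$-Lipschitz on every disc contained in $\Lambda$.

Let $J$ be the set of customers $i$ for which $g(P_i)>1-h/2$ and no other customer is within distance $2\tau$. The discs of radius $\tau$ about these customers are disjoint, lie in $\Lambda$, and contain no other vertex. Hence every edge satisfies

$$c_{ij}\ge|\phi(P_i)-\phi(P_j)|+\zeta\tau\,|J\cap\{i,j\}|,$$

where $P_0$ is the origin. Lemma 1 and (1) now give $z_{\rm CAP}\ge\frac2Q\sum_i\phi(P_i)+2\zeta\tau|J|$.

A customer belongs to $J$ with probability at least $(h/2)(1/2)$. It lies in $\Lambda$ with probability at most $2h$, and in that case $d_i-\phi(P_i)\le\kappa h$. The excess is therefore at least

$$\frac{\zeta\tau nh}2-\frac{4\kappa nh^2}Q\ \ge\ \frac{\zeta\tau nh}4=\frac{\zeta\tau_0\varepsilon}4\,Q .$$

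It remains to treat bounded $Q$. Let $N_\rho=\{i:d_i>\rho\}$. The right-hand side of (2) for $N_\rho$ exceeds $2|N_\rho|/Q$ by at least $2/Q$, unless $Q$ divides $|N_\rho|$. By conditioning on all customers but the first, we see that divisibility fails with probability at least $\min\{\Pr(d_1>\rho),\Pr(d_1\le\rho)\}$. Integrating over $\rho$ gives an excess of $\Omega(1/Q)$, which is $\Omega(Q)$ for bounded $Q$. ∎

**Lemma 4.** *For the CVRPUD with $Q\ge2$, the excess of $z_{\rm SP}$ is $\Omega(\sqrt n)$.*

*Proof.* Define $\tau$ by $6\pi\tau^2n=|\mathcal R|$. Let $\chi_i=1$ if some other vertex is within distance $\tau$ of customer $i$, and $\chi_i=0$ otherwise. Put $y_i=(\tau/2)(1/3-\chi_i)$, so that $\mathbb E(y_i)\ge\tau/12$. It suffices to show that each feasible route costs at least the sum of $2d_i/Q+y_i$ over its customers.

This is clear for a route with one customer. Consider a route $v_0,v_1,\dots,v_{m+1}$ with $v_0=v_{m+1}=0$ and $2\le m\le Q$. Summation by parts, with $d_0=0$, gives

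$$\frac2m\sum_{k=1}^md_{v_k}=\sum_{k=0}^m\Big(1-\frac{2k}m\Big)(d_{v_{k+1}}-d_{v_k}).$$

So the cost of the route exceeds $\frac2Q\sum_kd_{v_k}$ by at least half the total length of the edges $\{v_k,v_{k+1}\}$ with $m/4\le k\le3m/4$. There are at least $\lfloor m/2\rfloor\ge m/3$ such edges, and each has length at least $\tau(1-\chi_{v_k})$. ∎

## 4. Satisfying all homogeneous inequalities

Upper bounds on the relaxations require feasible fractional points. We obtain them in the following way.

**Definition 1.** A *weighting* assigns a number $u_{ij}\ge0$ to each ordered pair of distinct customers, so that the arcs of positive weight form an acyclic digraph and

$$\mathrm{in}(j):=\sum_iu_{ij}\le1,\qquad\mathrm{out}(i):=\sum_ju_{ij}\le1 .$$

The *associated point* $x$ has $x_{ij}=u_{ij}+u_{ji}$ on $E_c$, and $x_{0i}=2-\mathrm{in}(i)-\mathrm{out}(i)$.

We write $u(A,B)$ for the total weight of the arcs from $A$ to $B$. The *first* vertices of a set are taken with respect to a fixed topological order. The *detour* of the arc $(i,j)$ is $\xi_{ij}=c_{ij}+d_j-d_i\ge0$.

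**Lemma 5.** *The point $x$ associated with a weighting is a convex combination of solutions of the uncapacitated problem. Moreover,*

$$cx-z_{\rm RAD}=\sum_{i,j}u_{ij}\xi_{ij}+2\sum_jd_j\Big(1-\frac{q_j}Q-\mathrm{in}(j)\Big).\tag{8}$$

*Proof.* The bipartite matching polytope is integral, so $u$ is a convex combination of $0$–$1$ matrices with row and column sums at most one. By acyclicity, each of these describes a set of disjoint paths, whose ends we join to the depot. Equation (8) follows from $\sum_id_i(\mathrm{in}(i)-\mathrm{out}(i))=\sum_{i,j}u_{ij}(d_j-d_i)$. ∎

**Lemma 6.** *Let $u$ be a weighting with $\mathrm{in}(j)\le1-q_j/Q$ for all $j$. Suppose either that the demands are unit, or that all $q_j\le Q/3$ and all $u_{ij}\le1/3$. Then the associated point satisfies (1)–(3).*

*Proof.* We need only check (2), which by (1) reads $x(E(N))\le|N|-\lceil q(N)/Q\rceil$. The first vertex of $N$ receives no weight from $N$. With unit demands, this gives

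$$x(E(N))\le(|N|-1)(1-1/Q)\le|N|-\lceil|N|/Q\rceil .$$

In the other case we may assume $|N|\ge2$. The second vertex of $N$ receives at most $1/3$ from $N$, and so

$$x(E(N))\le\tfrac13+|N|-2-\big(q(N)-2Q/3\big)/Q=|N|-1-q(N)/Q.\qquad∎$$

For the rest of this section the demands are unit. To show that a point satisfies all inequalities (4), we compare it with integer solutions that use at least as many edges of $E(N)$ and of $E(C:S)$ on average.

Fix $N$, $C$ and $S$. A *segment* of an integer solution is a maximal run of consecutive nucleus vertices on a route, so the number of segments is $|N|-x(E(N))$. For real $A\ge0$, define

$$t(A)=(A-|C|)_+,\qquad b(A)=(A-|S|)_+,$$

$$W(A)=|N|+A-b(A)-3t(A),\qquad G(A)=t(A)+b(A)+W(A)/Q .$$

**Lemma 7.** *Let $Q\ge100$, and let $A\ge0$ be an even integer with $A\le2\min\{|C|,|S|\}$ and $A\le0.6(|C|+|S|)$. Then some feasible solution uses exactly $A$ edges of $E(C:S)$ and has at most $\max\{A/2,\lceil G(A)\rceil\}$ segments.*

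*Proof.* We drop the argument $A$, and put $a=A-2t-2b$. This number is even. It is non-negative by the first bound on $A$ if $t=0$ or $b=0$, and by the second bound otherwise.

Form the following disjoint pieces:

- $t$ routes of the form satellite–connector–satellite;
- $a$ *pairs* satellite–connector;
- $b$ *triples* connector–satellite–connector.

These use $A-t\le|C|$ connectors and $A-b\le|S|$ satellites. The pairs, the triples and the unused nucleus vertices contain $W$ vertices in total. We distribute them among $r=\max\{a/2,\lceil W/Q\rceil\}$ vehicles.

If $b>0$, then $W=|N|+|S|-3t$, and therefore

$$b\le A/2-t\le0.3(|C|+|S|)-t\le0.3W\le 0.3Qr\le r\lfloor(Q-4)/3\rfloor .$$

We can thus give each vehicle at most two pairs and at most $\lfloor(Q-4)/3\rfloor$ triples. The unused nucleus vertices fit in the remaining space, because $W\le Qr$. On each route, place the pairs at the ends, with their satellites next to the depot. Serve all other customers singly. The solution has $2t+a+2b=A$ edges in $E(C:S)$, and at most $t+b+r=\max\{A/2,\lceil G\rceil\}$ segments. ∎

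The first hypothesis of the next theorem is a flow certificate for the large multistar inequalities, in the spirit of [9]. The theorem says that one further condition takes care of all the other homogeneous inequalities.

**Theorem 1.** *Consider the CVRPUD with $Q\ge100$. Let $x$ be associated with a weighting such that*

$$(Q-1)\,\mathrm{in}(i)+\mathrm{out}(i)\le Q-1\qquad(i=1,\dots,n).\tag{9}$$

*Suppose that the symmetric matrix $(x_{ij})_{i,j=1}^n$, with zero diagonal, has no eigenvalue below $-1/100$. Then $x$ satisfies every valid inequality of the form (4).*

*Proof.* Fix $N$, $C$ and $S$. For a customer set $T$, let $p(T)=|T|-x(E(T))=x(\delta(T))/2$. Put

$$D=N\setminus C,\qquad p=p(N),\qquad\alpha=x(E(C:S)).$$

In a feasible solution, any edge of $E_c$ may be replaced by two depot edges. It is therefore enough to find a convex combination of feasible solutions that has, on average, at least $\alpha$ edges in $E(C:S)$ and at most $p$ segments.

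We first collect some estimates. Applying the eigenvalue condition to a difference of two unit vectors gives $x_{ij}\le1/100$ on $E_c$. Applying it to the difference of the incidence vectors of $C$ and $S$ gives

$$\alpha\le x(E(C))+x(E(S))+(|C|+|S|)/200.\tag{10}$$

By (1), we have

$$x(E(C))\le|C|-\alpha/2,\qquad x(E(S))\le|S|-\alpha/2,\qquad\alpha\le2p.\tag{11}$$

It follows that $\alpha\le2\min\{|C|,|S|\}$ and $\alpha\le0.5025(|C|+|S|)$.

Next, define

$$e(T)=\sum_{j\in T}\Big(1-\frac{\mathrm{out}(j)}{Q-1}-u(T,\{j\})\Big).$$

By (9), the $j$th term is at least $u(\bar T,\{j\})\ge0$. Expanding the definition gives $Qp(T)=|T|+(Q-1)e(T)+u(T,\bar T)$. Since $e(T)\ge u(\bar T,T)$, we obtain

$$p(T)\ge\frac{|T|+x(E(T:\bar T))}Q+\Big(1-\frac2Q\Big)e(T).\tag{12}$$

If $|T|\ge10$, the first ten vertices of $T$ contribute at least $10(1-1/99)-45/100>9.4$ to $e(T)$. Hence

$$(1-2/Q)\,e(T)\ge9\qquad\text{whenever }|T|\ge10.\tag{13}$$

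*Case 1: $|N|\le9$.* Take the uncapacitated solutions given by Lemma 5, and replace each edge of $E_c$ outside $E(N)\cup E(C:S)$ by depot edges. Every remaining edge of $E_c$ has an end in $N$. So each route has at most 19 customers, and the solutions are feasible.

*Case 2: $|N|\ge10$ and $\alpha\le1$.* Arrange $N$ in a path. If $\alpha>0$, start the path at a connector and put a satellite before it. Cutting the path into routes gives at most $\lceil(|N|+1)/Q\rceil$ segments, which is at most $p$ by (12) and (13).

From now on, $|N|\ge10$ and $\alpha>1$. Since $\alpha\le|C||S|/100$, we have $|C|+|S|\ge21$, and thus $\alpha+2\le0.6(|C|+|S|)$. Lemma 7 therefore applies to both $A^-=2\lfloor\alpha/2\rfloor$ and $A^+=2\lceil\alpha/2\rceil$. Mix the two solutions so that the average number of edges in $E(C:S)$ is $\alpha$, and let $\bar p$ be the average number of segments. We must show that $\bar p\le p$.

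A sufficient condition is

$$p\ge G(\alpha)+5.\tag{14}$$

Indeed, $G$ is $2$-Lipschitz, so (14) implies $\lceil G(A^\pm)\rceil\le\lfloor p\rfloor$. If $A^+/2\le p$, then both solutions have at most $p$ segments. Otherwise (11) gives $\lfloor p\rfloor=A^-/2$, and then $\bar p\le\alpha/2\le p$.

In the next two cases we verify (14), writing $t=t(\alpha)$ and $b=b(\alpha)$.

*Case 3: $\alpha\ge|S|-2$.* We claim that $x(E(S))\ge t$. If $t>0$, then $|C|+|S|\le2\alpha+2\le4\alpha$, and (10) and (11) give

$$x(E(S))\ge\alpha-|C|+\alpha/2-\alpha/50\ge t .$$

Now $p(N\cup S)\le p+|S|-\alpha-x(E(S))$. Applying (12) and (13) to $N\cup S$, we find

$$p\ge(b-2)+t+(|N|+|S|)/Q+9\ge G(\alpha)+7 .$$

*Case 4: $\alpha<|S|-2$, and either $t\le2$ or $|D|\ge10$.* Here $G(\alpha)=t+(|N|+\alpha-3t)/Q$. If $t\le2$, then (12) and (13) for $N$ give $p\ge G(\alpha)+7$. Otherwise, split the sum $e(N)$ between $C$ and $D$, and use $u(C,D)+u(C,S)\le|C|$. This yields

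$$e(N)\ge u(S,C)+e(D)-u(C,D)\ge t+e(D).$$

Now (12) for $N$ and (13) for $D$ give $p\ge G(\alpha)+9$.

*Case 5: $|C|+2<\alpha<|S|-2$ and $|D|\le9$.* For $A=A^\pm$ we have $t(A)=A-|C|$, $b(A)=0$ and $W(A)=|D|+2a$, where $a=2|C|-A$. If $a\ge2$ or $D=\emptyset$, then $W(A)\le Qa/2$, and the solution has at most $A/2$ segments. Thus $\bar p\le\alpha/2\le p$, unless $A^+=2|C|$ and $D\ne\emptyset$.

In that event each solution has at most $A-|C|+1$ segments, so $\bar p\le\alpha-|C|+1$. On the other hand, (1) and Lemma 5 give

$$x(E(N))+\alpha\le2|C|+x(E(D))\le2|C|+|D|-1 .$$

This says that $p\ge\alpha-|C|+1$. ∎

## 5. Cheap fractional points

By (8), we want each customer $j$ to receive weight close to $1-q_j/Q$, along arcs that point almost exactly at the depot. Chains of customers in narrow sectors have small detours, but each chain must be fed at its outer end. The degree equations leave a little spare out-weight at each customer, which lets a chain split in two as it moves inwards. Under the capacity inequalities, such splitting costs almost nothing. To meet (9), we will pay $O(1/Q)$ for each split.

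### 5.1. The construction

For $P\in\mathcal R$ with polar angle $\vartheta\in[0,2\pi)$, define the *bearing* $a(P)$ to be the fraction of the area of $\mathcal R$ that has polar angle below $\vartheta$. Define the *depth* to be $h(P)=1-g(P)^2$. If $P$ is uniform in $\mathcal R$, then $(a,h)$ is uniform in the unit square.

**Lemma 8.** *If $|a_i-a_j|\le w$, then $c_{ij}=O(w+h_i+h_j)$. If in addition $h_j>h_i$, then $\xi_{ij}=O(w^2/(h_j-h_i))$.*

*Proof.* Let $\varrho(\vartheta)$ be the distance from the depot to the boundary in direction $\vartheta$. This function is Lipschitz and at least $r_0$. Since $da/d\vartheta=\varrho^2/(2|\mathcal R|)$, the polar angles of the two points differ by $O(w)$. Hence

$$c_{ij}^2=(d_i-d_j)^2+O(w^2),\qquad d_i-d_j=\varrho(\vartheta_i)\big(\sqrt{1-h_i}-\sqrt{1-h_j}\big)+O(w).$$

The first claim follows. For the second, put $\Delta=h_j-h_i$. Then $d_i-d_j\ge r_0\Delta/2-\gamma w$ for some constant $\gamma$. If $\Delta\ge4\gamma w/r_0$, then $d_i-d_j\ge r_0\Delta/4$, and

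$$\xi_{ij}=\frac{c_{ij}^2-(d_i-d_j)^2}{c_{ij}+d_i-d_j}=O(w^2/\Delta).$$

Otherwise $\xi_{ij}\le2(d_j-d_i)_++O(w)=O(w)=O(w^2/\Delta)$. ∎

It is convenient to generate the customers from a Poisson process of intensity $n$ on $[0,1)\times(0,\infty)$. We call the coordinates $(a_v,\tau_v)$ of a point its bearing and its *time*. Let $T$ be the time of the $(n+1)$st point. The first $n$ points, labelled in random order and given depths $\tau_v/T$, have exactly the distribution of our customers. By Chebyshev's inequality, the event $\mathcal F=\{1/2\le T\le2\}$ fails with probability $O(1/n)$.

Fix an integer $M\ge2$, and put $K=401$ and $B=6K^3M$. Let $w_0$ be the power of $1/2$ with $1/(2\sqrt n)<w_0\le1/\sqrt n$, and let $w_1$ be a smaller power of $1/2$. We partition the Poisson points by a recursive dissection, loosely following Karp [12]. Each dyadic interval $I\subseteq[0,1)$ of width $w\in[w_1,w_0]$ receives a *bucket*, wider intervals being treated first.

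- If $w>w_1$, the bucket is *ordinary*. It consists of the $B+2$ earliest unassigned points with bearing in $I$. The first $B$ of these are its *hosts*.
- If $w=w_1$, the bucket is *final*. It consists of all unassigned points with bearing in $I$.

If $w<w_0$, the *parent* of the bucket is the bucket of the interval of width $2w$ containing $I$. If $w=w_0$, the parent is the bucket of the next interval of that width to the left; the leftmost one has no parent. Every parent is ordinary and has at most three children.

We now define arc weights $z_{ij}$. If $v_1,v_2,\dots$ are the points of a bucket in order of time, let

$$z_{v_k,v_{k+2l}}=\frac{2(K-l)}{K(K-1)}\qquad(l=1,\dots,K-1),\tag{15}$$

whenever both points exist. The numbers on the right sum to one, so only the first $2K-2$ points of a bucket receive total weight less than one. For each such point, divide the shortfall equally among the $B$ arcs to it from the hosts of the parent, if there is one. We call these arcs *links*.

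The resulting digraph is acyclic, and no weight exceeds $2/K$. The links into a bucket have total weight at most $2K$. Hence the links out of a host have total weight at most $6K/B=1/(K^2M)$.

**Lemma 9.** *With all sums taken over customers, let*

$$Y=\sum_{i,j}z_{ij}\xi_{ij}+2r_1\sum_j\Big(1-\sum_iz_{ij}\Big).$$

*Then $\mathbb E(Y\mathbf 1_{\mathcal F})=O(M+n^2w_1^3)$.*

*Proof.* A bucket of width $w$ starts to fill at time $0$ if $w=w_0$, and at the time of its parent's last point otherwise. This is a stopping time, so the gaps between the bucket's points are independent exponential variables of rate $nw$. For $k\ge3$, put $\Gamma_k=\tau_{v_k}-\tau_{v_{k-2}}$. This is the sum of two gaps. It is independent of $\tau_{v_{k-2}}$, and $\mathbb E(1/\Gamma_k)=nw$. On $\mathcal F$, differences in depth and in time agree to within a factor of two. We consider three kinds of arc.

*Arcs inside a bucket.* The arcs (15) entering $v_k$ have total weight at most one, and each spans a time of at least $\Gamma_k$. By Lemma 8 they contribute $O(w^2/\Gamma_k)$, and they contribute nothing unless $\tau_{v_{k-2}}\le2$. The expected number of such $k$ is at most $B$ in an ordinary bucket, and at most $2nw_1$ in a final one. There are $1/w$ buckets of width $w$, so the expected total is

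$$\sum_{w}O(Bnw^2)+O(n^2w_1^3)=O(M+n^2w_1^3).$$

*Links into a bucket of width $w<w_0$.* The ends of such a link differ by at most $2w$ in bearing. They differ in time by at least the variable $\Gamma_{B+2}$ of the parent. The expected contribution is $O(nw^3)$ per bucket, and $O(1)$ in total.

*Links into a bucket of width $w_0$.* Let $(i,j)$ be such a link, with $j$ a customer. If $i$ is a customer, then $\xi_{ij}\le2c_{ij}=O(w_0+\tau_i+\tau_j)$. If it is not, then the link adds $2r_1z_{ij}$ to the second term of $Y$. In that case $\tau_i\ge T\ge1/2$. So in both cases the contribution is $z_{ij}\,O(w_0+\tau_i+\tau_j)$.

The weight of a link depends only on the ranks of its ends in their buckets. For given ranks, each of the two times has mean at most $(B+2)/(nw_0)=O(M/\sqrt n)$. These links have total weight $O(\sqrt n)$, so they contribute $O(M)$ in expectation.

Arcs of the first two kinds go forward in time, so their tails are customers whenever their heads are. The only other contribution to $Y$ is therefore the shortfall in the bucket with no parent, which is $O(1)$. ∎

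### 5.2. The main theorems

Suppose that all $q_j\ge Q/M$. Given multipliers $0\le\theta_j\le1-q_j/Q$, put $u_{ij}=\theta_jz_{ij}$ for all customers $i$ and $j$. Then

$$\mathrm{in}(j)\le\theta_j,\qquad\mathrm{out}(i)\le(1-1/M)(1+1/M)\le1,\tag{16}$$

so $u$ is a weighting. By (8), its associated point satisfies

$$cx-z_{\rm RAD}\le Y+2r_1\sum_j(1-q_j/Q-\theta_j).\tag{17}$$

We use this point when $\mathcal F$ holds. When $\mathcal F$ fails, we serve each customer singly. That costs $O(n)$, and adds only $O(1)$ to the expectation.

**Theorem 2.** *For random CVRPUD instances with $2\le Q\le\sqrt n$:*

*(a) the excess of $z_{\rm CAP}$ is $\Theta(Q)$;*

*(b) the excesses of $z_{\rm GLM}$ and $z_{\rm HPM}$ are both $\Theta(Q+\sqrt n/Q^{3/4})$;*

*(c) the excesses of $z_{\rm SP}$ and $z_{\rm OPT}$ are both $\Theta(\sqrt n)$.*

*Parts (a) and (b) remain true if all inequalities valid for the uncapacitated problem are added to the relaxations.*

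*Proof.* We have $z_{\rm CAP}\le z_{\rm GLM}\le z_{\rm HPM}\le z_{\rm OPT}$ and $z_{\rm SP}\le z_{\rm OPT}$. The lower bounds therefore follow from Lemma 2 (with $M=Q$), Lemma 3 and Lemma 4. The upper bound in (c) is (6).

For the upper bound in (a), take $M=Q$, $w_1\le1/(2n)$ and all $\theta_j=1-1/Q$. The point is feasible by Lemma 6. By (17) and Lemma 9, the excess is $O(Q)$.

For the upper bound in (b), we may assume $Q\ge100$, since otherwise (6) suffices. Take $M=Q$, and choose $w_1$ so that $1/4<w_1Q^{1/4}\sqrt n\le1/2$. Put

$$\theta_j=\begin{cases}1-1/Q-1/Q^2&\text{if $j$ is in an ordinary bucket,}\\ 1-1/Q&\text{if $j$ is in a final bucket.}\end{cases}$$

We check the two hypotheses of Theorem 1. In a final bucket, both $\mathrm{in}(i)$ and $\mathrm{out}(i)$ are at most $1-1/Q$, which gives (9). In an ordinary bucket, (16) gives

$$(Q-1)\,\mathrm{in}(i)+\mathrm{out}(i)\le(Q-1)\Big(1-\frac1Q-\frac1{Q^2}\Big)+\Big(1-\frac1Q\Big)\Big(1+\frac1Q\Big)=Q-1 .$$

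For the eigenvalue condition, consider first the arcs (15). Their symmetrized weight matrix is block diagonal, with one block for the odd-numbered points of each bucket and one for the even-numbered points. Index a block by consecutive integers, and add $2/(K-1)=1/200$ to its diagonal. Its $(k,k')$ entry is then proportional to $(K-|k-k'|)_+$, the number of sets of $K$ consecutive integers containing both $k$ and $k'$. This is a Gram matrix, so the original block has no eigenvalue below $-1/200$. The same holds after restricting to customers and multiplying by $\theta_j$, which is constant on the block.

The matrix of link weights has row sums at most $1/K^2$ and column sums at most $1$. Its spectral norm is thus at most $1/K$, and adding its transpose gives a matrix of norm at most $2/K<1/200$. Hence $(x_{ij})$ has no eigenvalue below $-1/100$. By Lemma 6 and Theorem 1, the point $x$ satisfies (1)–(3) and all valid inequalities (4).

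It remains to bound the cost. There are fewer than $1/w_1$ ordinary buckets, and together they contain $O(Q^{5/4}\sqrt n)$ points. Each of these adds at most $1/Q^2$ to the sum in (17), so that sum is $O(\sqrt n/Q^{3/4})$. We also have $n^2w_1^3=O(\sqrt n/Q^{3/4})$, and Lemma 9 completes the proof of (b).

The last statement of the theorem follows from Lemma 5. ∎

Computational studies often report the fraction of the gap closed by a class of cutting planes. Theorem 2 determines its order over a range of capacities.

**Corollary 1.** *For random CVRPUD instances with $2\le Q=o(n^{2/7})$ and $n$ sufficiently large,*

$$\frac{\mathbb E(z_{\rm GLM}-z_{\rm CAP})}{\mathbb E(z_{\rm OPT}-z_{\rm CAP})}=\Theta(Q^{-3/4}),$$

*and the same holds with $z_{\rm HPM}$ in place of $z_{\rm GLM}$.*

*Proof.* In this range $Q=o(\sqrt n/Q^{3/4})$. Subtract (a) from (b) and from (c). ∎

The contrast between the two classes of inequalities is not confined to unit demands.

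**Theorem 3.** *Let $M$ be an integer with $3\le M\le\sqrt n$. Suppose that the locations are random and that the demands are arbitrary subject to $Q/M\le q_i\le Q/3$. Then the excess of $z_{\rm CAP}$ is $O(M)$, whereas the excess of $z_{\rm GLM}$ is $\Omega(\sqrt n/M^{3/4})$.*

*Proof.* The second claim is Lemma 2. For the first, take $w_1\le1/(2n)$ and $\theta_j=1-q_j/Q$. All weights are at most $2/K<1/3$, so Lemma 6 applies. The bound follows from (17) and Lemma 9. ∎

Note that Theorem 3 concerns the rounded inequalities (2). It does not cover the stronger version in which $\lceil q(N)/Q\rceil$ is replaced by the bin packing number of $N$. For unit demands the two versions coincide.

## 6. Conclusion

On random unit demand instances with short routes, multistar inequalities change the order of magnitude of what the two-index relaxation adds to the radial bound. Up to a constant factor, the large multistar inequalities, which can be separated in polynomial time [13], achieve as much as the whole homogeneous class. The benefit decays like $Q^{-3/4}$, and no longer affects the order of the excess once $Q$ reaches $n^{2/7}$. When $Q\to\infty$ and $Q=o(\sqrt n)$, the set partitioning bound has an excess of strictly larger order.

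These are statements about orders of growth. Our constants are very large and we have made no computational experiments, so the agreement with the figures in [13] is only qualitative. Three questions seem worth pursuing:

- For fixed $Q$ and unit demands, does the excess of $z_{\rm GLM}$, divided by $\sqrt n$, tend to a limit? If so, is the corresponding limit for $z_{\rm HPM}$ strictly larger?
- Is there a natural class of inequalities in the two-index variables that attains an excess of order $\sqrt n$ uniformly in $Q$?
- Do the upper bounds remain true when the number of vehicles is fixed at its minimum?
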